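\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\ProbPer}{ProbPer}
\DeclareMathOperator{\ProbRisk}{ProbR}
\DeclareMathOperator{\Risk}{R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

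\title{Flat or wrinkled: The local limit of probabilistically robust learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Probabilistically robust learning (PRL) asks a classifier to resist all but a fraction $p$ of random perturbations of size $\eps$. Bungert et al.\ recast it as risk minimization regularized by a nonlocal perimeter, computed the limit of this perimeter on smooth sets as $\eps\to0$, and left its $\Gamma$-convergence open. We prove $\Gamma$-convergence for every compactly supported noise density, without concavity of the loss, and deduce that the model selects Bayes classifiers of least perimeter. The $\Gamma$-limit equals the pointwise limit for the conditional value at risk and for radially decreasing noise. It is strictly smaller for uniform noise on a certain norm ball, where wrinkled decision boundaries beat flat ones. Our main result is that, for symmetric log-concave noise, wrinkles gain at most a universal factor, whatever the dimension and the tolerance $p<1/4$. In particular, PRL with uniform $\ell^\infty$ noise regularizes like adversarial training against attacks bounded by $\eps$ in $\ell^\infty$ and by $\eps\sqrt{\log(1/p)}$ in $\ell^2$. Finally, in high dimension and in most directions, all such noises act like a Gaussian with the same covariance.
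\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Adversarial training (AT) protects a classifier against every perturbation of size $\eps$ and pays for this with accuracy. Robey et al.\ \cite{Robey} proposed probabilistically robust learning (PRL) as a compromise in which a fraction $p$ of random perturbations may succeed. What regularization does this compromise buy? For AT the answer is known: as $\eps\to0$ it selects a Bayes classifier whose decision boundary has least weighted area \cite{BS}. Bungert, Garc\'ia Trillos, Jacobs, McKenzie, Nikoli\'c and Wang \cite{Source} began the corresponding theory for PRL. They singled out as an open problem the $\Gamma$-convergence statement which is needed to describe its solutions.

In this paper we prove $\Gamma$-convergence and show that the expected formula for the limit is false in general. We then determine the true limit, exactly in two main cases and up to a universal constant for all symmetric log-concave noises. This identifies the adversary against which PRL implicitly trains.

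\subsection{From probabilistic robustness to perimeters}

Let $\rho_0,\rho_1$ be the weighted distributions of two classes in $\R^d$, and let $A\subset\R^d$ be the Borel set which is assigned the label $1$. The standard risk is $\Risk_{\rm std}(A)=\rho_0(A)+\rho_1(A^c)$. Its minimum is denoted by $\Risk^*$ and its minimizers are the Bayes classifiers. A point $x$ is perturbed to $x+\eps Z$, where $Z$ is a random vector, and its label changes with probability
\[
 \ell_A^\eps(x):=|f_A^\eps(x)-\one_A(x)|,\qquad\text{where}\quad f^\eps_A(x):=\PP[x+\eps Z\in A].
\]
The modified PRL model of \cite{Source} minimizes $\ProbRisk^\eps_\Psi:=\Risk_{\rm std}+\ProbPer^\eps_\Psi$, where
\[
 \ProbPer^\eps_\Psi(A):=\int_{A^c}\Psi(\ell_A^\eps)\de\rho_0+\int_A\Psi(\ell_A^\eps)\de\rho_1 .
\]
The choice $\Psi(t)=\one_{t>p}$ is the value at risk (VaR) loss which defines PRL. The choice $\Psi(t)=\min\{t/p,1\}$ is the conditional value at risk (CVaR) used in computations. For $\Psi(t)=\one_{t>0}$ and $Z$ uniform on a norm ball $W$ one obtains the essential-supremum form of AT with attack set $\eps W$.

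Under mild hypotheses, it is shown in \cite[Section 3]{Source} that a fixed smooth set with outer normal $n$ satisfies
\begin{equation}\label{eq:pointwise}
 \frac1\eps\ProbPer^\eps_\Psi(A)\to\int_{\partial A}\rho_0\,\sigma(-n)+\rho_1\,\sigma(n)\de\Hd,\qquad
 \sigma(n):=\int_0^\infty\Psi\big(\PP[Z\cdot n>t]\big)\de t .
\end{equation}
For AT, $\sigma$ is the support function $h_W$. For the VaR it is the quantile
\[
 r_p(n):=\inf\{t\ge0:\PP[Z\cdot n>t]\le p\}.
\]
If $Z$ is uniform on a norm ball and $p<1/2$, then $r_p$ is the support function of the \emph{floating body} \cite{MR}, and the CVaR similarly gives Ulam's floating body \cite{HSW}.

Formula \eqref{eq:pointwise} presupposes that the boundary is flat at the scale $\eps$. Optimal classifiers need not be flat. Since the VaR loss is not concave, it may pay to bend the boundary so that many points stay just below the threshold $p$ while fewer points exceed it by a lot.

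\subsection{Informal statements of main results}

\begin{informaltheorem}[Local limit]
The functionals $\frac1\eps\ProbPer^\eps_\Psi$ $\Gamma$-converge to an anisotropic perimeter. Its surface tension $\varphi$ is the least energy of a periodic interface. Solutions of PRL converge, up to subsequences, to Bayes classifiers which minimize this perimeter.
\end{informaltheorem}

\begin{informaltheorem}[Flat or wrinkled]
The $\Gamma$-limit is given by \eqref{eq:pointwise} if $\Psi$ is concave or if the noise is radially decreasing. For the VaR and uniform noise on a suitable norm ball it is strictly smaller, although \eqref{eq:pointwise} is then a convex anisotropic perimeter.
\end{informaltheorem}

Once wrinkles can help, the question is how much. The usual tool is the randomized smoothing certificate $|f_A^1(x+z)-f^1_A(x)|\le d_{\rm TV}(Z+z,Z)$, which forces the sets $\{f^1_A\le p\}$ and $\{f^1_A\ge1-p\}$ apart. For uniform noise on $[-1,1]^d$, however, this bound is below $1-2p$ only if $|z|_1<2\log\frac1{2p}$. For a diagonal normal it therefore misses $r_p(n)$ by a factor of order $\sqrt d$. Our main result closes this gap.

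\begin{informaltheorem}[Dimension-free comparison]
For every symmetric log-concave noise, every dimension, and the VaR with any $p<1/4$, the $\Gamma$-limit agrees with \eqref{eq:pointwise} on Bayes classifiers up to a universal factor.
\end{informaltheorem}

For uniform $\ell^\infty$ noise, the standard choice for images, the implicit attack set of PRL is thus comparable to $\eps\big([-1,1]^d\cap\sqrt{\log(1/p)}\,B_1\big)$, where $B_1$ is the Euclidean unit ball. It is Euclidean for moderate $p$, and resembles the cube only if $p$ is exponentially small in $d$. For fixed $p$ we also find the sharp constant.

\begin{informaltheorem}[Gaussian universality]
For symmetric log-concave noise with identity covariance and for most normals, $\varphi$ tends to the surface tension of Gaussian noise as $d\to\infty$.
\end{informaltheorem}

\subsection{Related work}

$\Gamma$-convergence for AT was proved by Bungert and Stinson \cite{BS}, building on \cite{CLL}, and was extended to general norms in \cite{Lunk}. The paper \cite{BS} allows discontinuous densities and proves convergence of minimizers under a source condition. Our densities are continuous and we need no such condition. Morris and Murray \cite{MM} proved Hausdorff convergence of robust classifiers, including those of PRL, to the Bayes classifier; see \cite{MMS} for rates. These results do not identify the limiting perimeter of PRL. Eleuteri, Lussardi and Torricelli \cite{ELT} studied a one-sided version of $\ProbPer_\Psi$ with smooth $\Psi$. They obtained the pointwise limit and a lower bound on regular sets.

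Periodic cell formulas for nonlocal surface energies appear in \cite{AB}, and our liminf inequality uses the blow-up method \cite{FM}. Smoothing and truncating an indicator function is a familiar device; see \cite{AB,Neeman}. The optimality of half-spaces for concave $\Psi$ is what one expects from the theory of submodular energies \cite{CGL}. A gap between pointwise limit and $\Gamma$-limit is known for nonconvex approximations of the total variation of functions \cite{Nguyen,AGP}. For smoothing certificates and their dimensional limitations see \cite{CRK,Blum,Yang}.

Our dimension-free bound uses the slicing theorem of Klartag and Lehec \cite{KL}. The covering argument in its proof is in the spirit of \cite{MMP}. Universality rests on a variant of Klartag's central limit theorem \cite{K07}, which we derive from his bound on the Poincar\'e constant \cite{K23}. Cumulants and Appell polynomials are tied to this constant in recent work on the Kannan--Lov\'asz--Simonovits conjecture \cite{BK,BKL}; we use only the elementary direction of that link.

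\subsection{Outline}
Section \ref{sec:limit} treats $\Gamma$-convergence. Section \ref{sec:flat} is devoted to flat and wrinkled boundaries. Section \ref{sec:high} contains the high-dimensional results, and Section \ref{sec:conclusion} discusses their scope.

\section{The local limit of the probabilistic perimeter}\label{sec:limit}

\subsection{Preliminaries}

The following holds throughout the paper.

\begin{assumption}\label{ass}
Let $d\ge2$.
\begin{itemize}
\item $\Omega\subset\R^d$ is a bounded Lipschitz domain. The measures $\rho_0,\rho_1$ have densities, denoted by the same letters, which are continuous and positive on $\overline\Omega$ and vanish elsewhere.
\item $Z$ has a density $K$ with bounded support.
\item $\Psi:[0,1]\to[0,1]$ is non-decreasing and left-continuous, $\Psi(0)=0$, and $\Psi(p_0)>0$ for some $p_0<1/2$.
\end{itemize}
\end{assumption}

The last condition is needed for compactness. If $K$ is even and $\Psi(1/2)=0$, then alternating slabs whose width is a large multiple of $\eps$ have zero perimeter.

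For weights $a,b>0$ we define the energy density $e_A^\eps:=(a\one_{A^c}+b\one_A)\Psi(\ell_A^\eps)$. We drop the superscript if $\eps=1$. Note that $f_A^\eps$ is continuous.

\begin{definition}
Let $n\in S^{d-1}$ and $H_n:=\{x\cdot n<0\}$. An \emph{$n$-interface of size at most $S$} is a Borel set $I$ which agrees with $H_n$ on $\{|x\cdot n|>S\}$ and is invariant under a lattice of rank $d-1$ in $n^\perp$, with a fundamental cell $P$ of diameter at most $S$. For functions with the same periodicity let
\[
 \avg g:=\frac1{|P|}\int_{P+\R n}g\de x .
\]
The \emph{surface tension} is $\varphi(n;a,b):=\inf_I\avg{e_I}$, where $I$ ranges over $n$-interfaces of all sizes.
\end{definition}

We extend $\varphi$, $\sigma$ and $r_p$ to positively one-homogeneous functions of $n$. The choice $I=H_n$ gives
\begin{equation}\label{eq:upper}
 \varphi(n;a,b)\le a\,\sigma(-n)+b\,\sigma(n).
\end{equation}
An invertible linear map $T$ sends interfaces to interfaces. A change of variables shows that the surface tension of $TZ$ at $n$ is that of $Z$ at $T^{\mathsf T}n$. The same holds for $\sigma$, so we may normalize $Z$ by linear maps.

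Write $\Psi(t)=\lambda([0,t))$ with a measure $\lambda$ on $[0,1)$, and set
\[
 N_p^+(I):=\avg{\one_I\one_{\ell_I>p}},\qquad N_p(I):=\avg{\one_{\ell_I>p}} .
\]
The complement $I^c$ is a $(-n)$-interface, and
\begin{equation}\label{eq:layer}
 \avg{e_I}=\int aN_p^+(I^c)+bN_p^+(I)\de\lambda(p),\qquad \sigma(n)=\int r_p(n)\de\lambda(p).
\end{equation}
Finally, $\avg{\one_I-\one_I(\cdot+z)}=z\cdot n$, because this holds for $H_n$ and $\avg\cdot$ is translation invariant. Hence
\begin{equation}\label{eq:flux}
 \avg{\one_I\,\one_{I^c}(\cdot+z)}\ge(z\cdot n)_+,\qquad \avg{|\one_I(\cdot+z)-\one_I|}\ge|z\cdot n| .
\end{equation}

\subsection{Convergence of perimeters and classifiers}

Let $\varphi(x,n):=\varphi(n;\rho_0(x),\rho_1(x))$. If $A$ has finite perimeter in $\Omega$, with outer normal $n_A$, put
\[
 \Per_\varphi(A):=\int_{\partial^*A\cap\Omega}\varphi(x,n_A)\de\Hd ,
\]
and put $\Per_\varphi(A):=\infty$ otherwise. Convergence of sets means convergence of their indicator functions in $L^1(\Omega)$.

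\begin{theorem}[$\Gamma$-convergence]\label{thm:gamma}
Let $P_\eps:=\frac1\eps\ProbPer_\Psi^\eps$ and let $\eps\to0$ along a sequence.
\begin{enumerate}[(i)]
\item If $P_\eps(A_\eps)$ is bounded, a subsequence of $A_\eps$ converges to a set of finite perimeter in $\Omega$.
\item If $A_\eps\to A$, then $\liminf P_\eps(A_\eps)\ge\Per_\varphi(A)$.
\item If $\Per_\varphi(A)<\infty$ and $\eta>0$, there are sets $A_\eps$ and a constant $C$ such that $\limsup P_\eps(A_\eps)\le\Per_\varphi(A)+\eta$ and, for all continuous $w:\overline\Omega\to[0,\infty)$,
\begin{equation}\label{eq:rate}
 \limsup\frac1\eps\int_{\Omega\cap(A_\eps\triangle A)}w\de x\le C\int_{\partial^*A\cap\Omega}w\de\Hd .
\end{equation}
\end{enumerate}
In particular, $P_\eps$ $\Gamma$-converges to $\Per_\varphi$.
\end{theorem}

The estimate \eqref{eq:rate} replaces the source condition. We state the consequence for almost minimizers, so that no existence theory is needed.

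\begin{theorem}[Selection of Bayes classifiers]\label{thm:select}
Suppose that some Bayes classifier has finite perimeter in $\Omega$. Then
\begin{equation}\label{eq:expansion}
 \inf_A\ProbRisk^\eps_\Psi(A)=\Risk^*+\eps\min\{\Per_\varphi(A):\Risk_{\rm std}(A)=\Risk^*\}+o(\eps).
\end{equation}
If $A_\eps$ attains the infimum up to $o(\eps)$, then a subsequence converges to a minimizer of the problem on the right.
\end{theorem}

\subsection{Convergence proofs}

By scaling we assume $|Z|\le1$. Then $e^\eps_A(x)\le\max\{a,b\}$ depends only on $A\cap\overline B_\eps(x)$, and it vanishes if this ball lies in $A$ or in $A^c$. In this subsection $(a,b)$ ranges over a fixed compact subset of $(0,\infty)^2$, and constants may depend on that set and on $d$.

Let $I$ have size at most $S$, and let $F\subset n^\perp$ be convex with diameter at most $L$, where $L\ge1$. Counting the cells which meet $F$ gives
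\begin{equation}\label{eq:cut}
 \int_{F+\R n}e_I\de x\le\avg{e_I}|F|+C_SL^{d-2}.
\end{equation}

\begin{lemma}\label{lem:cont}
The function $\varphi$ is continuous, and Lipschitz in $n$ uniformly in $(a,b)$. For every $\eta>0$ there is $S$ such that, for all $n,a,b$, some $n$-interface of size at most $S$ has energy at most $\varphi(n;a,b)+\eta$.
\end{lemma}

\begin{proof}
Let $I$ be an $n$-interface of size at most $S$, with $S\ge1$ and $\avg{e_I}\le a+b+1$. Let $n'$ be a unit vector with $\beta:=|n-n'|\le1/2$, and let $Q'\subset n'^\perp$ be a centered cube of side $L\ge S$. Define $I'$ as the periodic extension of $I\cap(Q'+\R n')$.

Put $h:=2(S+1+\sqrt dL\beta)$. If $y\in Q'$ and $|t|>h$, then $(y+tn')\cdot n$ has the sign of $t$ and modulus larger than $S+1$. So $I'$ is an $n'$-interface of size at most $CL$, and in the prism $Q'+\R n'$ the density $e_I$ vanishes outside the box $Q'+[-h,h]n'$. The projection of this box onto $n^\perp$ has measure at most $L^{d-1}+ChL^{d-2}$. In the prism, $e_{I'}$ and $e_I$ differ only within distance $1$ of the walls, on a set of volume at most $ChL^{d-2}$. By \eqref{eq:cut},
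\begin{equation}\label{eq:tilt}
 \avg{e_{I'}}\le\avg{e_I}+C\beta+C_S/L .
\end{equation}
Letting $L\to\infty$ gives the Lipschitz bound. Changing $a$ and $b$ by factors close to $1$ changes all energies by such a factor, so $\varphi$ is continuous. For a nearly optimal $I$ and a fixed large $L$, \eqref{eq:tilt} proves the last claim in a neighborhood of $(n,a,b)$. We conclude by compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(i)]
Fix $p_1\in(p_0,1/2)$ and a smooth compactly supported probability density $K'$ with $\|K-K'\|_1\le p_1-p_0$. Define $f'_\eps$ like $f^\eps_{A_\eps}$, with $K'$ in place of $K$. Let $\chi$ equal $0$ on $[0,p_1]$, equal $1$ on $[1-p_1,1]$, and be affine in between. Then $g_\eps:=\chi(f'_\eps)$ is $C/\eps$-Lipschitz. Outside $\{\ell^\eps_{A_\eps}>p_0\}$ we have $g_\eps=\one_{A_\eps}$, and hence $\nabla g_\eps=0$ almost everywhere. This exceptional set meets $\Omega$ in measure at most $C\eps P_\eps(A_\eps)$. Thus $g_\eps$ is bounded in $BV(\Omega)$ and $g_\eps-\one_{A_\eps}\to0$ in $L^1(\Omega)$. The claim follows from compactness in $BV$.
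\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(ii)]
We may assume that $P_\eps(A_\eps)$ converges to a finite limit, so that $A$ has finite perimeter. We may also assume that the integrands of $P_\eps(A_\eps)$ converge weakly-* to a measure $\mu$ on $\Omega$. At $\Hd$-almost every $x_0\in\partial^*A\cap\Omega$, the density of $\mu$ with respect to $\Hd|_{\partial^*A}$ is $\vartheta=\lim_{r\to0}r^{1-d}\mu(x_0+rQ)$. Here $Q$ is a closed centered unit cube with two faces orthogonal to $n:=n_A(x_0)$; see \cite{FM}. Moreover, $(A-x_0)/r\to H:=H_n$ in $L^1(Q)$. It suffices to show that $\vartheta\ge\varphi(x_0,n)$.

Freeze $(a,b)=(\rho_0(x_0),\rho_1(x_0))$. Rescaling and a diagonal argument give a new sequence $\eps\to0$ and sets $B=B_\eps$ such that
\[
 |(B\triangle H)\cap Q|\to0,\qquad\limsup\frac1\eps\int_Qe^\eps_B\de x\le\vartheta .
\]
Fix $\delta\in(0,1/4)$ and let $\eps<\delta/2$. For $s\in(1-2\delta,1-\delta)$ put $B^s:=(B\cap sQ)\cup(H\setminus sQ)$, and let $U_s$ be the closed $\eps$-neighborhood of $\partial(sQ)$.

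If $x\cdot n>\eps$ and $x\notin B$, then $B^s\cap\overline B_\eps(x)\subset B$. Since $\Psi$ is monotone, this gives $e^\eps_{B^s}(x)\le e^\eps_B(x)$. The same inequality holds if $x\cdot n<-\eps$ and $x\in B$. Outside $U_s$, the density $e^\eps_{B^s}$ equals $e^\eps_B$ in $sQ$ and $e^\eps_H$ elsewhere. Therefore
\[
 e^\eps_{B^s}\le e^\eps_B+C\one_{(B\triangle H)\cap U_s}+C\one_{\{|x\cdot n|\le\eps\}\setminus(1-3\delta)Q}\qquad\text{on }Q.
\]
A point lies in $U_s$ for a set of $s$ of measure at most $4\eps$. So some $s$ satisfies $|(B\triangle H)\cap U_s|\le\frac{4\eps}\delta|(B\triangle H)\cap Q|$. Since $B^s=H$ within distance $\eps$ of $\partial Q$, we can repeat it periodically along $n^\perp$ and dilate by $1/\eps$. The result is an $n$-interface with energy $\frac1\eps\int_Qe^\eps_{B^s}$. Hence $\varphi(x_0,n)\le\vartheta+C\delta$, and we let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}(iii)]
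By \cite[Proposition 3.21]{AFP} and the coarea formula, we may change $A$ outside $\Omega$ so that it is bounded and $\mu:=|D\one_A|$ is a finite measure with $\mu(\partial\Omega)=0$. Define $\varphi(x,n)$ for all $x$ by extending $\rho_i|_{\overline\Omega}$ continuously with the same bounds. Take $S$ from Lemma \ref{lem:cont}, and a bounded open $\Omega'\supset\overline\Omega$ with $\mu(\partial\Omega')=0$ and $\mu(\Omega'\setminus\Omega)\le\eta$. Fix $m\ge\sqrt d+1$, $\tau\in(0,1/4)$ and $M\ge S+2$, and put $h:=M\eps$. Constants may now depend on $A$.

\textbf{Step 1, polyhedral approximation:}
Let $v$ be the mollification of $\one_A$ at radius $mh$. Let $u$ be the piecewise affine interpolant of $v$ on the standard triangulation of $h\mathbb Z^d$. Set $\theta(x):=(mh)^{-d}\mu(B_{3mh}(x))$, so that $\int\theta\le C$. On the simplex containing $x$ we have $|D^2v|\le C\theta(x)/(mh)$, whence $|\nabla u-\nabla v|\le C\theta/m$. Lemma \ref{lem:cont} and Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP}, applied to $v$, yield
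\begin{equation}\label{eq:resh}
 \int|\nabla u|\le C,\qquad\limsup_{\eps\to0}\int_{\Omega'}\varphi(x,-\nabla u)\de x\le\Per_\varphi(A)+C\eta+C/m .
\end{equation}

Let $t\in(\tau,1-\tau)$ differ from all nodal values of $u$. Put $E:=\{u>t\}$, and let $G$ be the closed $mh$-neighborhood of $\{v=t\}$. If $x\in G$, then both $A$ and $A^c$ fill a fraction at least $c\tau$ of $B_{3mh}(x)$. The relative isoperimetric inequality gives $\one_G\le C_{m,\tau}h\theta$.

A simplex which meets $\partial E$ also meets $\{v=t\}$, so it lies in $G$ together with its $h$-neighborhood. In particular, $\partial E$ consists of at most $C_{m,\tau}h^{1-d}$ convex facets $F=\partial E\cap\Delta$, one for each such simplex $\Delta$. Outside $G$ the set $E$ agrees with $\{v>t\}$, so $\one_{E\triangle A}\le|v-\one_A|/\tau$ there.

Let $w_h(y)$ be the supremum of $w\one_{\overline\Omega}$ on $B_{3mh}(y)$. Fubini's theorem gives $\int_\Omega w\theta\le C\int w_h\de\mu$. The usual $BV$ bound for translates gives $\int_\Omega w|v-\one_A|\le mh\int w_h\de\mu$. Hence
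\begin{equation}\label{eq:close}
 \int_{\Omega\cap(G\cup(E\triangle A))}w\de x\le C_{m,\tau}h\int w_h\de\mu,\qquad\text{and}\qquad\int w_h\de\mu\to\int_\Omega w\de\mu .
\end{equation}

\textbf{Step 2, inserting interfaces:}
For a facet $F\subset\Delta$ with outer normal $n_F$, pick $x_F\in F$. Let $I_F$ be the $n_F$-interface given by Lemma \ref{lem:cont} for the weights at $x_F$. Define $A_\eps$ to agree with $x_F+\eps I_F$ on $\Delta\cap(F+[-S\eps,S\eps]n_F)$ for every $F$, and with $E$ elsewhere. Then $A_\eps\triangle E\subset G$, so \eqref{eq:close} implies \eqref{eq:rate} for every choice of $t$.

The energy density of $A_\eps$ vanishes at distance larger than $r:=(S+1)\eps$ from $\partial E$. Let $\Sigma$ be the closed $(S+2)\eps$-neighborhood of the boundaries of all simplices. Then $F\setminus\Sigma$ is convex, and on $(F\setminus\Sigma)+[-r,r]n_F$ the energy density of $A_\eps$ is that of $x_F+\eps I_F$. The rest of the $r$-neighborhood of $F$ has volume at most $C_S(\eps|F\cap\Sigma|+\eps^2h^{d-2})$. We apply \eqref{eq:cut} and sum over the facets. For small $\eps$, uniformly in $t$, this gives
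\[
 P_\eps(A_\eps)\le\int_{\partial E\cap\Omega'}\big(\varphi(x,n_E)+2\eta\big)\de\Hd+C_S\Hd(\partial E\cap\Sigma)+\frac{C_{S,m,\tau}}M .
\]
Since $\nabla u$ is constant on each simplex, $\int_\Sigma|\nabla u|\le\frac{C_S}M\int|\nabla u|$. Choose $t$ for which the right-hand side is at most its mean over $(\tau,1-\tau)$. The coarea formula and \eqref{eq:resh} give
\[
 \limsup P_\eps(A_\eps)\le\frac{\Per_\varphi(A)+C\eta+C/m}{1-2\tau}+\frac{C_{S,m,\tau}}M .
\]
Take $m$ large and $\tau$ small, then $M$ large, and rename $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
Let $F_\eps:=(\Risk_{\rm std}-\Risk^*)/\eps+P_\eps$. If $F_\eps(A_\eps)$ is bounded, then by (i) and (ii) a subsequence converges to a Bayes classifier $A$ with $\Per_\varphi(A)\le\liminf F_\eps(A_\eps)$.

Conversely, let $A$ be a Bayes classifier of finite perimeter, and put $w:=|\rho_0-\rho_1|$. Up to null sets, $A$ contains the open set $\Omega\cap\{\rho_1>\rho_0\}$ and misses $\Omega\cap\{\rho_1<\rho_0\}$. Hence
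\begin{equation}\label{eq:tie}
 \rho_0=\rho_1\quad\text{on }\partial^*A\cap\Omega .
\end{equation}
The sets from (iii) therefore satisfy $\Risk_{\rm std}(A_\eps)-\Risk^*=\int_{\Omega\cap(A_\eps\triangle A)}w=o(\eps)$. It follows that $\limsup\inf F_\eps\le\Per_\varphi(A)$. The two bounds together prove both claims.
\end{proof}

\section{Flat and wrinkled decision boundaries}\label{sec:flat}

We now ask when equality holds in \eqref{eq:upper}.

\begin{theorem}[Flat boundaries]\label{thm:flat}
We have $\varphi(n;a,b)=a\,\sigma(-n)+b\,\sigma(n)$ for all $n,a,b$ in each of the following cases:
\begin{enumerate}[(i)]
\item $\Psi$ is concave, and $K$ is arbitrary;
\item $K(z)=k(|Tz|)$ with $k$ non-increasing and $T$ invertible, and $\Psi$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{theorem}[Wrinkled boundaries]\label{thm:wrinkle}
There are a dimension $d$, an origin-symmetric convex body in $\R^d$, a unit vector $n$ and $p\in(0,1/2)$ such that uniform noise on this body and $\Psi(t)=\one_{t>p}$ satisfy
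\[
 \varphi(n;a,b)<(a+b)\,\sigma(n)\qquad\text{for all }a,b>0 .
\]
The same holds for some continuous $\Psi$.
\end{theorem}

For the continuous $\Psi$ both surface tensions are continuous, and every compact smooth boundary has the normal $n$ somewhere. So the $\Gamma$-limit is strictly smaller than \eqref{eq:pointwise} on \emph{every} nonempty smooth open set $A\Subset\Omega$.

Case (ii) of Theorem \ref{thm:flat} rests on a sharp inequality which holds for each threshold and for each side of the boundary separately.

\begin{lemma}\label{lem:flat}
Suppose that $K$ is even and that $K(z+sn)$ is a non-increasing function of $|s|$ for every $z\in n^\perp$. Then $N_p^+(I)\ge r_p(n)$ for every $n$-interface $I$ and every $p\ge0$.
\end{lemma}

\begin{proof}
Write points as $(y,t)\in n^\perp\times\R$. Let $g(y)$ be the essential supremum of those $t$ for which $(y,t)\in I$ and $\ell_I(y,t)\le p$. The function $g$ is bounded, measurable and periodic. With $E:=\{t<g(y)\}$ we have $\avg{\one_{I\setminus E}}\le N_p^+(I)$. By continuity of $f_I$ we also have $1-f_I(y,g(y))\le p$ for all $y$.

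Let $0<r<r_p(n)$ and truncate the kernel along each line:
\[
 \bar K(z,s):=\min\{K(z,s),K(z,r)\},\qquad\alpha:=\int_{n^\perp}K(z,r)\de z .
\]
Then $\bar K$ is even and $\int\bar K=2r\alpha+2\PP[Z\cdot n>r]\ge2(r\alpha+p)$. In particular $\alpha<\infty$, and $\alpha>0$ because $\PP[Z\cdot n>r]>0$. For periodic sets $B$ define
\[
 \mathcal M(B):=\frac1{|P|}\int_P\iint\bar K(z,s)\,\one_B(y+z,g(y)+s)\de s\de z\de y .
\]
Since $\bar K\le K$, we have $\mathcal M(I^c)\le p$. Since $\bar K(z,s)\le K(z,r)$, we have $\mathcal M(B)\le\alpha\avg{\one_B}$.

The substitution $(y,z,s)\mapsto(y+z,-z,-s)$, with $y$ taken modulo the lattice, preserves the measure $\bar K\de s\de z\de y$. It exchanges the conditions $g(y)+s<g(y+z)$ and $g(y)+s>g(y+z)$. Hence $\mathcal M(E^c)=\frac12\int\bar K$, and
\[
 r\alpha+p\le\mathcal M(E^c)\le\mathcal M(I^c)+\mathcal M(I\setminus E)\le p+\alpha N_p^+(I).
\]
Now let $r\to r_p(n)$.
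\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flat}]
In case (ii) we may assume that $T$ is the identity. We apply Lemma \ref{lem:flat} to $I$ and $I^c$ and use \eqref{eq:layer}.

In case (i), monotone approximation by $\min\{\Psi(t),jt\}$ allows us to assume that $\Psi$ is Lipschitz. Let $\bar F(t):=\PP[Z\cdot n>t]$, so that $U:=\bar F(Z\cdot n)$ is uniform on $[0,1]$. Since $\Psi'$ is non-increasing, every event $\mathcal S$ satisfies $\EE[\Psi'(U)\one_{\mathcal S}]\le\Psi(\PP[\mathcal S])$. Taking $\mathcal S=\{x+Z\notin I\}$ and using \eqref{eq:flux}, we get
\[
 \avg{\one_I\Psi(\ell_I)}\ge\EE\big[\Psi'(U)(Z\cdot n)_+\big]=\int_0^\infty\EE\big[\Psi'(U)\one_{U<\bar F(t)}\big]\de t=\sigma(n).
\]
The same bound for $I^c$ finishes the proof.
\end{proof}

\begin{remark}[The original PRL model]\label{rem:original}
The risk of \cite{Robey} is $\Risk_{\rm prob}(A)=\rho_0(f^\eps_A>p)+\rho_1(f^\eps_A<1-p)$. It is at most $\ProbRisk^\eps_\Psi(A)$ for the VaR loss. Let $K$ be radially non-increasing, $p<1/2$ and $r:=r_p$. Then
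\[
 |f^\eps_A(x)-f^\eps_A(x')|\le\PP\big[2\eps|Z_1|<|x-x'|\big],
\]
so $\{f^\eps_A\le p\}$ and $\{f^\eps_A\ge1-p\}$ are at distance at least $2r\eps$, as in \cite{CRK}. The open $r\eps$-neighborhood of the second set thus has adversarial risk at most $\Risk_{\rm prob}(A)$ for the budget $r\eps$. By Theorems \ref{thm:select} and \ref{thm:flat}, the resulting upper and lower bounds have the same expansion. Hence $\inf\Risk_{\rm prob}$ also satisfies \eqref{eq:expansion}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:wrinkle}]
\textbf{Step 1, second variation:}
Let $K$ be even and $n=e_2$. Suppose that $(Z_1,Z_2)$ has a density $k(y,s)$ of class $C^2$. Put
\[
 m(s):=\int k(y,s)\de y,\qquad V(s):=\min_{c\in\mathbb C}\int|e^{iy}-c|^2k(y,s)\de y .
\]
Let $r>0$ satisfy $m(r)>0$, and put $p:=\PP[Z_2>r]\in(0,1/2)$, so that $r_p(n)=r$. At $s=r$ the minimizer is $c=m(r)^{-1}\int e^{iy}k(y,r)\de y$, and $V'(r)=\int|e^{iy}-c|^2\partial_sk(y,r)\de y$.

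Consider $I_\delta:=\{x_2<\delta\cos x_1\}$. A point $x\in I_\delta$ has $\ell_{I_\delta}(x)>p$ exactly if $x_2>-u(x_1,\delta)$, where $u$ solves
\[
 \int_\R\int_{u+\delta\cos(x_1+y)}^\infty k(y,s)\de s\de y=p .
\]
By the implicit function theorem, $u=r+\delta u_1+\delta^2u_2+o(\delta^2)$ uniformly in $x_1$. Taylor expansion gives $u_1=-\operatorname{Re}(ce^{ix_1})$ and
\[
 m(r)\,u_2=-\frac12\int\Big(\operatorname{Re}\big[e^{ix_1}(e^{iy}-c)\big]\Big)^2\partial_sk(y,r)\de y .
\]
For small $\delta$, the quantity $N_p^+(I_\delta)$ is the mean of $u+\delta\cos x_1$ over $x_1$. Therefore
\begin{equation}\label{eq:second}
 N_p^+(I_\delta)=r-\frac{V'(r)}{4m(r)}\,\delta^2+o(\delta^2).
\end{equation}
Since $K$ is even, $N^+_p(I_\delta^c)=N_p^+(I_{-\delta})$. So the flat interface is not optimal if $V'(r)>0$. The expansion is locally uniform in $r$. By \eqref{eq:layer}, the conclusion thus persists if $\lambda$ is uniform on a short interval around $p$, which gives a continuous $\Psi$.

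It remains to find a body for which $V(s_0)>V(0)$ and $m>0$ on $[0,s_0]$, for some $s_0>0$. The normalization of $k$ plays no role here.

\textbf{Step 2, a log-concave example:}
Let $k(y,s)=e^{-|y|}\one_{|y-s|\le L}$ with $L\in\frac\pi4+2\pi\mathbb N$. We have $\int_\R(e^{iy}-\frac12)e^{-|y|}\de y=0$ and $|e^{iy}-\frac12|^2=\frac54-\cos y$. Hence, for $|s|\le1$, the minimizing $c$ is $\frac12+O(e^{-L})$ and
\[
 V(s)=\int_{s-L}^{s+L}\big(\tfrac54-\cos y\big)e^{-|y|}\de y+O(e^{-2L}).
\]
With $\psi(t):=\big(\frac54-\cos(\frac\pi4+t)\big)e^{-t}$ this gives
\[
 V(s)-V(0)=e^{-L}\int_0^s\psi(t)-\psi(-t)\de t+O(e^{-2L}).
\]
Now $\psi'(0)=\sqrt2-\frac54>0$. So $V(s_0)>V(0)$ for a small $s_0>0$ and a large $L$, which we fix.

\textbf{Step 3, a norm ball:}
The functions $U_j(y,s):=\sqrt{y^2+1/j}+((y-s)/L)^{2j}$ are smooth, even, convex and coercive. Consider the symmetric convex body
\[
 \{(y,s,w)\in\R^{2+j}:|w|+U_j(y,s)/j\le1\}.
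\]
The marginal of its uniform measure in $(y,s)$ is proportional to $k_j=(1-U_j/j)_+^j$, which is of class $C^2$ for $j\ge3$. We have $k_j\le e^{-|y|}$, and $k_j\to k$ wherever $|y-s|\ne L$. By dominated convergence, $V_j(s_0)>V_j(0)$ for large $j$. Also $k_j(s,s)>0$ on $[0,s_0]$, so $m_j>0$ there.
\end{proof}

\section{The surface tension in high dimension}\label{sec:high}

\subsection{Dimension-free comparison and universality}

In this section $K$ is even and log-concave, which includes the uniform distribution on any norm ball. Unless stated otherwise, $c$ and $C$ are positive universal constants.

\begin{theorem}[Dimension-free comparison]\label{thm:free}
For all $d$, $K$, $\Psi$, $n$, $a$ and $b$,
\[
 c\,\Psi(\tfrac14)\min\{a,b\}\,\sigma(n)\le\varphi(n;a,b)\le(a+b)\,\sigma(n).
\]
\end{theorem}

\begin{corollary}[Uniform $\ell^\infty$ noise]\label{cor:cube}
Let $Z$ be uniform on $[-1,1]^d$, and let $\Psi$ be the VaR or the CVaR loss with $0<p<1/4$. Put $W:=\{z:|z|_\infty\le1,\ |z|^2\le\log(1/p)\}$. Then
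\[
 c\min\{a,b\}\,h_W(n)\le\varphi(n;a,b)\le3(a+b)\,h_W(n).
\]
\end{corollary}

By Theorem \ref{thm:flat}, AT with attack set $\eps W$ has surface tension $(a+b)h_W$. In view of \eqref{eq:tie}, the coefficients of $\eps$ in \eqref{eq:expansion} for PRL and for this adversary agree up to universal factors.

We call $Z$ \emph{isotropic} if its covariance is the identity, and write $\Phi$ for the standard normal distribution function.

\begin{theorem}[Gaussian universality]\label{thm:gauss}
Fix $a,b>0$ and $\Psi$ with $\int_0^1\Psi(t)\frac{\de t}t<\infty$. For each $d$, let $\varphi_d$ be the surface tension of an isotropic, even, log-concave noise in $\R^d$. If $n_d$ is uniformly distributed on $S^{d-1}$, then
\[
 \varphi_d(n_d;a,b)\to(a+b)\int_0^\infty\Psi(\Phi(-t))\de t\qquad\text{in probability as }d\to\infty .
\]
If the noises have independent coordinates, the convergence holds along every sequence of unit vectors with $|n_d|_\infty\to0$.
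\end{theorem}

For the cube and the VaR, the surface tension thus tends to $(a+b)\Phi^{-1}(1-p)/\sqrt3$ whenever $|n_d|_\infty\to0$.

\subsection{A reverse Markov inequality}

By a linear change of variables we assume that $Z$ is isotropic. Every unit marginal $Z\cdot n$ then has an even log-concave density bounded by $1$ \cite[Lemma 5.5]{LV}. It follows that $\EE|Z\cdot n|\ge1/4$, and that $\hat K(\xi):=\EE\cos(\xi\cdot Z)$ satisfies
\begin{equation}\label{eq:fourier}
 |\hat K(\xi)|\le2/|\xi|,\qquad1-\hat K(\xi)\ge c\min\{1,|\xi|^2\}.
\end{equation}
The first bound holds because the marginal densities have variation at most $2$. The second follows from the first and from $1-\cos jt\le j^2(1-\cos t)$ with $j=\lceil4/|\xi|\rceil$.

The function $t\mapsto\log(2\PP[Z\cdot n>t])$ is concave and vanishes at $0$, and $r_{1/4}(n)\le\sqrt2$ by Chebyshev's inequality. Thus, for $0<p\le q<1/2$,
\begin{equation}\label{eq:quant}
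 r_p(n)\le\frac{\log(2p)}{\log(2q)}\,r_q(n),\qquad r_p(n)\le C\log(1/p).
\end{equation}

Fix an $n$-interface $I$ and put
\[
 D(z):=\avg{|\one_I(\cdot+z)-\one_I|},\qquad J:=\EE D(Z)=\avg{\ell_I}<\infty .
\]
There is a measure $\omega$ on $\R^d$ such that
\begin{equation}\label{eq:spectral}
 \avg{|\zeta*\one_I|^2}=\int|\hat\zeta|^2\de\omega
\end{equation}
for all compactly supported distributions $\zeta$ with $\hat\zeta(0)=0$. To see this, work on the quotient of $\R^d$ by the lattice of $I$. There $\zeta*\one_I$ and $T:=\partial_n\one_I$ have compact support, and $\partial_n(\zeta*\one_I)=\zeta*T$. By Plancherel's theorem we may take $\omega$ to be $|\hat T(\xi)|^2/(\xi\cdot n)^2$ times a Haar measure of the dual group.

In particular $D(z)=\int|e^{i\xi\cdot z}-1|^2\de\omega$ and $J=2\int(1-\hat K)\de\omega$. So \eqref{eq:fourier} gives
\begin{equation}\label{eq:omega}
 \int\min\{1,|\xi|^2\}\de\omega\le CJ .
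\end{equation}
Markov's inequality bounds $N_p(I)$ by $J/p$. The next lemma is a converse in which the dimension does not appear.

\begin{lemma}\label{lem:reverse}
For $0\le p<1/2$ we have $1/4\le J\le C(1-2p)^{-2}N_p(I)$.
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{eq:flux}. By \eqref{eq:fourier}, \eqref{eq:spectral} and \eqref{eq:omega},
\[
 \avg{|\nabla f_I|^2}=\int|\xi|^2|\hat K|^2\de\omega\le CJ .
\]
Let $g:=\chi(f_I)$, where $\chi$ is $0$ on $[0,p]$, is $1$ on $[1-p,1]$, and is affine in between. Outside $\{\ell_I>p\}$ we have $g=\one_I$, and $\nabla g=0$ almost everywhere. Isotropy and the Cauchy--Schwarz inequality give
\[
 \EE\avg{|g(\cdot+Z)-g|}\le\avg{\EE|\nabla g\cdot Z|}\le\avg{|\nabla g|}\le\frac C{1-2p}\sqrt{N_p(I)\,J}.
\]
Hence $J\le2N_p(I)+C(1-2p)^{-1}\sqrt{N_p(I)J}$, which implies the claim.
\end{proof}

\subsection{Proof of the dimension-free comparison}

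Lemma \ref{lem:reverse} settles the case where $p$ is bounded below. For small $p$ we must exploit the rare perturbations with $Z\cdot n$ large. By \eqref{eq:flux}, each of them attacks many points. The difficulty is that different perturbations might attack different points, so that no point reaches the threshold $p$. We exclude this by finding a cluster of rare perturbations which all act on $I$ in nearly the same way.

We use the slicing theorem \cite{KL} in the following form: a log-concave probability density on $\R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$.

\begin{lemma}\label{lem:cluster}
Let $k\ge1$ be an integer, let $H$ be a half-space with $\PP[Z\in H]\ge e^{-k}$, and let $Q$ be a non-negative quadratic form. Then there is a Borel set $B\subset H$ with
\[
 \PP[Z\in B]\ge\tfrac12e^{-7k}\qquad\text{and}\qquad Q(z-z')\le C\tr Q\quad\text{for all }z,z'\in B .
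\]
\end{lemma}

\begin{proof}
We may assume $Q\ne0$. Let $\nu$ be the law of $Z$ conditioned on $H$. It is log-concave, and its density is at most $e^kK$.

\textbf{Step 1, covering in low dimension:}
Let $F$ be a subspace of dimension at most $k$, with orthogonal projection $\pi$. Let $\mathcal E\subset F$ be closed, convex and symmetric, with $\PP[\pi Z\in\mathcal E]\ge1/2$. We claim that at most $e^{6k}$ translates of $2\mathcal E$ carry $3/4$ of the mass of $\pi_\#\nu$.

The density $q$ of $\pi Z$ is log-concave and maximal at $0$. Let $U:=\{q\ge e^{-8k}q(0)\}$. For $u\notin U$ we have $q(u)\le e^{-4k}\sqrt{q(u)q(0)}\le e^{-4k}q(u/2)$. So $\PP[\pi Z\notin U]\le2^ke^{-4k}\le\frac14e^{-k}$, and $\pi_\#\nu(U)\ge3/4$.

For $u\in U$ and any $y$ we have $q(\frac{u+y}2)\ge\sqrt{q(u)q(y)}\ge e^{-4k}q(y)$. Therefore
\[
 \PP\big[\pi Z\in\tfrac12(u+\mathcal E)\big]\ge2^{-k-1}e^{-4k}\ge e^{-6k}.
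\]
A maximal family of points $u_i\in U$ with disjoint sets $u_i+\mathcal E$ thus has at most $e^{6k}$ members. By maximality, the sets $u_i+2\mathcal E$ cover $U$.

\textbf{Step 2, the covariance of $\nu$:}
Let $F$ be spanned by the $\min\{k,d\}$ leading eigenvectors of $\Cov\nu$. We claim that $\Cov\nu\le C$ on $F^\perp$. Assume $d>k$, and let $s$ be the $k$-th largest eigenvalue. By the slicing theorem, the density of $\pi_\#\nu$ is at most $C^ks^{-k/2}$. Apply Step 1 to the Euclidean ball $\mathcal E\subset F$ of radius $\sqrt{2k}$, for which $|2\mathcal E|\le C^k$. This gives $3/4\le C^ks^{-k/2}$, so $s\le C$.

\textbf{Step 3, conclusion:}
Let $\bar z$ be the mean of $\nu$, and let $\pi'$ be the projection onto $F^\perp$. By Step 2 and Markov's inequality, the set $B':=\{z\in H:Q(\pi'(z-\bar z))\le C\tr Q\}$ has $\nu(B')\ge3/4$. Since $\EE Q(\pi Z)\le\tr Q$, Step 1 applies to $\mathcal E:=\{y\in F:Q(y)\le2\tr Q\}$. Hence one of the sets $B:=B'\cap\pi^{-1}(u_i+2\mathcal E)$ has $\nu(B)\ge\frac12e^{-6k}$. The bound on $Q(z-z')$ follows from the triangle inequality for $\sqrt Q$.
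\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
The upper bound is \eqref{eq:upper}. For the lower bound we show that every $n$-interface satisfies
\begin{equation}\label{eq:goal}
 N_p(I)\ge c\,r_p(n)\qquad\text{for }0\le p\le1/4 .
\end{equation}
This suffices. Indeed, $r_p$ is non-increasing in $p$ and $\lambda$ has mass at most $1$, so $\int_{[0,1/4)}r_p\de\lambda\ge\Psi(\frac14)\sigma(n)$, and we can use \eqref{eq:layer}.

For $p\ge e^{-7}/4$, \eqref{eq:goal} follows from Lemma \ref{lem:reverse} and \eqref{eq:quant}. For $p=0$ it follows from the case $p>0$ by monotonicity. Otherwise, let $k\ge1$ be the largest integer with $p\le e^{-7k}/4$, and put $q:=e^{-k}$. By \eqref{eq:quant}, $r_q(n)\ge c\,r_p(n)$.

Apply Lemma \ref{lem:cluster} with
\[
 H:=\{z\cdot n\ge r_q(n)\},\qquad Q(z):=\int_{|\xi|\le1}(\xi\cdot z)^2\de\omega(\xi).
\]
By \eqref{eq:omega}, $\tr Q\le CJ$ and $D(z)\le Q(z)+CJ$. So the resulting set $B$ satisfies $D(z-z')\le CJ$ for all $z,z'\in B$. Fix $v\in B$ and put $g(x):=\PP[x+Z\in I\mid Z\in B]$. Then
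\[
 \avg{|g-\one_I(\cdot+v)|}\le\EE[D(Z-v)\mid Z\in B]\le CJ .
\]
By \eqref{eq:flux}, the set $X:=\{x\in I:x+v\notin I\}$ has $\avg{\one_X}\ge r_q(n)$. By the last display, $\avg{\one_X\one_{g\ge1/2}}\le2CJ$. At every other point of $X$,
\[
 \ell_I(x)\ge\PP[Z\in B]\,(1-g(x))>\tfrac14e^{-7k}\ge p .
\]
Thus $N_p(I)\ge r_q(n)-2CJ$. Lemma \ref{lem:reverse} bounds $J$ by a universal multiple of $N_p(I)$, and \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cube}]
For both losses $\Psi(\frac14)=1$. For the CVaR, $\sigma=\frac1p\int_0^pr_q\de q$ lies between $r_p$ and $3r_p$ by the first part of \eqref{eq:quant}. So it suffices to show $h_W/9\le r_p\le h_W$. This is the analogue of a classical estimate for Rademacher sums \cite{MS}, and we include the short proof.

We can split $n=n'+n''$ so that $h_W(n)=|n'|_1+\sqrt{\log(1/p)}\,|n''|$. Since $Z\cdot n'\le|n'|_1$ and $\PP[Z\cdot n''>t|n''|]\le e^{-3t^2/2}$, we get $r_p\le h_W$.

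Conversely, take $\theta\in W$ with $\theta\cdot n=h_W(n)$. The probability density $K(z)\prod_i(1+\theta_iz_i)$ is log-concave with mean $\theta/3$. By Gr\"unbaum's inequality \cite[Lemma 5.4]{LV}, it gives mass at least $1/e$ to $\{z\cdot n>h_W(n)/3\}$. The Cauchy--Schwarz inequality yields
\[
 \PP[Z\cdot n>h_W(n)/3]\ge e^{-2}\prod_i(1+\theta_i^2/3)^{-1}\ge e^{-2}p^{1/3}>p^2 .
\]
Hence $h_W/3\le r_{p^2}\le3r_p$ by \eqref{eq:quant}.
\end{proof}

\subsection{Proof of Gaussian universality}

A central limit theorem for $Z\cdot n$ is not enough, because the direction of the wrinkles may be chosen after $n$. We need $Z\cdot n$ to be nearly independent of \emph{every} orthogonal linear functional of $Z$.

Let $\Lambda(\theta):=\log\EE e^{\theta\cdot Z}$, and let $\kappa_j:=D^j\Lambda(0)$ be the cumulant tensors. Put
\[
 \alpha_j(n):=\sup\{|\kappa_j(n,\theta_2,\dots,\theta_j)|:|\theta_i|\le1\}.
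\]
We call a sequence of unit vectors $n_d\in\R^d$ \emph{good} if $\alpha_j(n_d)\to0$ for every $j\ge3$.

\begin{lemma}\label{lem:cumulant}
Let $j\ge3$. If $n$ is uniform on $S^{d-1}$, then $\EE\alpha_j(n)\le C_j(\log d)^{j/2}/\sqrt d$. If $Z$ has independent coordinates, then $\alpha_j(n)\le C_j|n|_\infty$ for all $n$.
\end{lemma}

\begin{proof}
In the second case $\kappa_j$ is diagonal, and its entries are bounded by \eqref{eq:quant}. This gives the claim.

For the first case we use Klartag's theorem \cite{K23}: an isotropic log-concave vector satisfies $\Var F(Z)\le\mathfrak c\,\EE|\nabla F(Z)|^2$ with $\mathfrak c:=C\log d\ge1$. Tensors carry the Hilbert--Schmidt norm.

The Appell tensors $\mathcal A_i(z):=D_\theta^ie^{\theta\cdot z-\Lambda(\theta)}|_{\theta=0}$ have mean zero for $i\ge1$. For symmetric $T$ they satisfy $\partial_{z_l}(\mathcal A_i\cdot T)=i\,\mathcal A_{i-1}\cdot T(e_l,\cdot)$. By induction, $\EE(\mathcal A_i\cdot T)^2\le(i!)^2\mathfrak c^i|T|^2$. By duality,
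\[
 |\EE[F\mathcal A_i]|\le i!\,\mathfrak c^{i/2}\sqrt{\Var F}\qquad(i\ge1).
\]
For a vector $u$ and a matrix $M$, differentiate the identities
\begin{align*}
 u\cdot\nabla\Lambda&=\EE\big[(u\cdot Z)e^{\theta\cdot Z-\Lambda}\big],\\
 M\cdot D^2\Lambda&=\EE\big[(Z\cdot MZ)e^{\theta\cdot Z-\Lambda}\big]-\nabla\Lambda\cdot M\nabla\Lambda
\end{align*}
at $\theta=0$. The first shows that the linear map $L_i:u\mapsto\kappa_{i+1}(u,\cdot)$ has norm at most $i!\,\mathfrak c^{i/2}$. In the second, $\Var(Z\cdot MZ)\le4\mathfrak c|M|^2$. Moreover, the derivative of order $j-2$ of its last term is a sum of at most $2^{j}$ index permutations of tensors $(L_i\otimes L_{j-2-i})M$ with $1\le i\le j-3$. Hence
\begin{equation}\label{eq:flatten}
 |\kappa_j(u,\cdot)|\le C_j\mathfrak c^{(j-1)/2}|u|,\qquad|\kappa_j(M,\cdot)|\le C_j\mathfrak c^{(j-1)/2}|M| .
\end{equation}

View $M_l:=\kappa_j(e_l,\cdot)$ as a $d\times d^{j-2}$ matrix. The two bounds in \eqref{eq:flatten} say that $\|\sum_lM_lM_l^{\mathsf T}\|$ and $\|\sum_lM_l^{\mathsf T}M_l\|$ are at most $v:=C_j^2\mathfrak c^{j-1}$. For a standard Gaussian vector $g$, the matrix Gaussian series inequality \cite[Theorem 4.1.1]{Tropp} gives
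\[
 \EE\Big\|\sum_lg_lM_l\Big\|\le\sqrt{2v\log(d+d^{j-2})}.
\]
We conclude because $\alpha_j(n)\le\|\sum_ln_lM_l\|$ and $g=|g|n$ with independent factors.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $n_d$ be good, and let $\tilde K$ be the product of the marginals of $K$ on $\R n_d$ and $n_d^\perp$. Then $Z\cdot n_d$ converges in law to a standard Gaussian, and $\delta_d:=\sup_\xi|\hat K(\xi)-\hat{\tilde K}(\xi)|\to0$.
\end{lemma}

\begin{proof}
Take any unit vectors $\theta_d\perp n_d$. By \eqref{eq:quant}, the pairs $(Z\cdot n_d,Z\cdot\theta_d)$ have uniformly exponential tails. Along subsequences they therefore converge, in law and with all moments, to a pair whose moment generating function is finite near $0$. All cumulants of the limit which involve the first variable vanish, except for its variance. So the first variable is standard Gaussian and independent of the second.

Since the $\theta_d$ were arbitrary, $\hat K(\xi_d)-\hat{\tilde K}(\xi_d)\to0$ whenever $|\xi_d|$ is bounded. By \eqref{eq:fourier}, both transforms are at most $C/|\xi|$ in modulus. This proves $\delta_d\to0$.
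\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
By Lemma \ref{lem:cumulant}, the sequences in the second statement are good. In the first statement, every subsequence has a further subsequence which is almost surely good. So we may assume that $n_d$ is good.

Lemma \ref{lem:indep} gives $r_p(n_d)\to\gamma_p:=\Phi^{-1}(1-p)$ for $0<p<1/2$. The hypothesis on $\Psi$ means that $\int\log(1/p)\de\lambda(p)<\infty$. By \eqref{eq:quant} and dominated convergence,
\[
 \sigma(n_d)\to\int_{(0,1/2)}\gamma_p\de\lambda(p)=\int_0^\infty\Psi(\Phi(-t))\de t .
\]
With \eqref{eq:upper} this proves the upper bound.

For the lower bound, choose $n_d$-interfaces $I_d$ with energy at most $\varphi_d(n_d;a,b)+1/d$. Then $N_{p_0}(I_d)$ is bounded, and by Lemma \ref{lem:reverse} so is $J$. Let $\tilde\ell_{I_d}$ be defined with the kernel $\tilde K$. Both kernels are even and isotropic, so $|\hat K-\hat{\tilde K}|\le\min\{2,|\xi|^2\}$. By \eqref{eq:spectral} and \eqref{eq:omega},
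\[
 \avg{|\ell_{I_d}-\tilde\ell_{I_d}|^2}=\int|\hat K-\hat{\tilde K}|^2\de\omega\le C\delta_dJ\to0 .
\]
The kernel $\tilde K$ satisfies the hypothesis of Lemma \ref{lem:flat} and has the same quantiles $r_p(n_d)$ as $K$. For $0<p<p+\beta<1/2$ we obtain
\[
 N_p^+(I_d)\ge\avg{\one_{I_d}\one_{\tilde\ell_{I_d}>p+\beta}}-C\beta^{-2}\delta_dJ\ge r_{p+\beta}(n_d)-o(1).
\]
Letting $\beta\to0$ gives $\liminf N_p^+(I_d)\ge\gamma_p$, and the same holds for $I_d^c$. Fatou's lemma in \eqref{eq:layer} finishes the proof.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

We showed that, to first order in $\eps$, PRL is perimeter regularization of the Bayes problem. Its surface tension is the flat one for the CVaR and for radially decreasing noise. For other norm balls it can be strictly smaller, but for $p<1/4$ only by a universal factor on Bayes boundaries. The tolerance $p$ therefore changes the geometry of the implicit adversary as well as its strength. In high dimension and for fixed $p$, only the covariance of the noise matters in typical directions. This may help to explain the low adversarial accuracies reported for PRL in \cite{Source}.

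The results have a limited scope. We assumed positive continuous densities and a noise which does not depend on the data point, whereas \cite{Source} also allows kernels $K(x,z)$. The limit $\eps\to0$ is taken in fixed dimension, and we give no rate. The original risk of \cite{Robey} is covered only in the setting of Remark \ref{rem:original}. Finally, we do not know whether flat boundaries are exactly optimal for the cube and the VaR in a fixed dimension.

\end{document}
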